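# Error Bounds for Learning with Banach-Valued Random Features: A Threshold at Type 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector-valued random features (RF) learn an operator from $N$ noisy samples with squared error $O(N^{-1/2})$ when the outputs lie in a Hilbert space. This paper determines how much Hilbert geometry that rate requires. It holds in every Banach space of Rademacher type $p>4/3$, and it fails in every space whose supremal type is smaller than $4/3$. More generally, we find the minimax exponent for every infinite-dimensional separable output space. For outputs in $L^p$ with $1\le p\le2$, the minimax squared error of a model with $M$ features is of order $N^{-1/2}+\min(N,M)^{-(2-2/p)}$, with no logarithmic factors. The general upper bound follows from a multiscale mutual information argument. In $L^p$ with $1<p<2$, an explicit gradient method attains the optimal rate after an input-dependent change of density.

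## 1 Introduction

The random feature model (RFM) approximates an operator $\mathcal G\colon\mathcal X\to\mathcal Y$ by a linear combination of $M$ randomly drawn maps from $\mathcal X$ to $\mathcal Y$ [1, 2]. Lanthaler and Nelsen [3] proved that $N$ noisy samples and $M\simeq\sqrt N$ features give squared error $O(N^{-1/2})$ for targets in the function space $\mathcal H$ generated by the features. Their bound does not depend on the dimension of $\mathcal Y$, but $\mathcal Y$ must be a Hilbert space.

Neither the model, nor $\mathcal H$, nor the error criterion involves an inner product on $\mathcal Y$. Moreover, natural outputs may fail to be square integrable. The gradient of the potential of a point source in three dimensions, for instance, is locally in $L^p$ only for $p<3/2$. We therefore ask: *for which output spaces does the rate $N^{-1/2}$ survive?*

One might expect the rate to deteriorate as soon as Monte Carlo averaging does, which in $L^p$ means for every $p<2$. Indeed, with $q=p/(p-1)$, the worst-case metric entropy of the unit ball of $\mathcal H$ is of order $\varepsilon^{-q}$. The usual balance between entropy and $N\varepsilon^2$ [4] then suggests squared error $N^{-2/(2+q)}$. We show that this prediction is too pessimistic for every $1<p<2$. The rate does not change at all until $p$ falls below $4/3$.

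**Related work.** Rudi and Rosasco [5] obtained the rate $N^{-1/2}$ for scalar outputs with $\sqrt N\log N$ features. The logarithm was removed in [3], and Nguyen and Mücke [6] treat general spectral regularization for operator-valued kernels. These results concern Hilbert outputs.

Approximation by averages in spaces of type $p$ goes back to Maurey; see [7, 8]. The closest work in this direction is that of Neufeld and Schmocker [9]. They derive type-dependent approximation rates for Banach-valued RFMs, while their generalization bound is for least squares in $L^2$-type spaces. Adcock, Dexter and Moraga [10] learn holomorphic operators between Banach spaces. They allow arbitrary noise, which enters their bounds through a term that does not vanish with the sample size. To our knowledge, the statistical rate for RF with noisy non-Hilbert outputs has not been determined before.

Our proofs draw on several established ideas. Bayesian prediction error is controlled by the chain rule for mutual information in [4, 11], and noisy copies of the parameter are used for this purpose in [12]. Mutual information is combined with chaining in [13] and with minimax duality in [14]. We also use the entropy duality argument of Tomczak-Jaegermann [15] and a Schatten-norm variant of Lewis's change of density [16].

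**Contributions.** The results are summarized in Table 1.

- **(C1)** We prove an error bound for every output space of type $p>1$, allowing misspecification and input-dependent noise (Thm. 3.3).
- **(C2)** For $L^p$ with $1<p<2$, we give an explicit training rule whose error has no logarithmic factor, even at $p=4/3$ (Thm. 3.4).
- **(C3)** We prove lower bounds in every infinite-dimensional output space. They identify the minimax exponent in general and the exact order in $N$ and $M$ for $L^p$, $1\le p<\infty$ (Thm. 3.5, Cor. 3.6).

| Output space | Squared error | Features in the trained model |
|---|---|---|
| Hilbert [3] | $N^{-1/2}$ | $\sqrt N$ |
| Type $p>4/3$ | $N^{-1/2}$ | $N^{q/4}$ |
| $L^{4/3}$ | $N^{-1/2}$ | $N$ |
| Type $4/3$ | $N^{-1/2}\log^2N$ | $N$ |
| Type $1<p<4/3$ | $N^{-2/q}$ | $N$ |
| No type $p>1$, e.g., $L^1$ or $C[0,1]$ | no uniform rate | n/a |

*Table 1: Error bounds for targets in $\mathcal H$, with $q=p/(p-1)$.*

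**Outline.** Sect. 2 fixes notation, Sect. 3 states the results, Sect. 4 explains the upper bounds, and Sect. 5 concludes. Complete proofs are in the supplementary material (**SM**).

## 2 Preliminaries

**Notation.** The input space $\mathcal X$ is Polish and $\mathcal Y$ is a real separable Banach space. The closed unit ball of a space $E$ is $B_E$, and $\mathcal N(D,\varepsilon)$ is the least number of closed $\varepsilon$-balls that cover $D$. For a random vector $X$, put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. A finite set $F\subset B_{\mathcal Y^*}$ defines a seminorm
$$|x|_F=\max_{f\in F}|f(x)|\le\|x\|.$$
Relative entropy is denoted by $\mathrm{KL}$ and mutual information by $I$. We write $a\wedge b=\min(a,b)$.

**Type.** The space $\mathcal Y$ has *type* $p\in[1,2]$ with constant $T$ if
$$\Big\|\sum_i\epsilon_ix_i\Big\|_2\le T\Big(\sum_i\|x_i\|^p\Big)^{1/p}$$
for all finite families $\{x_i\}$ and independent random signs $\epsilon_i$. We always write $1/q=1-1/p$. Constants $C$ and those implied by $\lesssim$ and $\simeq$ depend only on $p$ and $T$. For iid copies $X_i$ of $X$, symmetrization and the power mean inequality give
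$$\Big\|\frac1m\sum_{i=1}^mX_i-\mathbb EX\Big\|_2\le2Tm^{-1/q}\|X\|_2.\tag{2.1}$$
Let $p_{\mathcal Y}$ be the supremum of the types of $\mathcal Y$. For $1\le p<\infty$, the space $L^p=L^p(0,1)$ has type $p\wedge2$ and no larger type [17].

**Random features.** Given $\varphi\colon\mathcal X\times\Theta\to\mathcal Y$, a probability measure $\mu$ on $\Theta$, and iid $\theta_m\sim\mu$, the RFM and its coefficient norm are
$$\Phi(u;\alpha)=\frac1M\sum_{m=1}^M\alpha_m\varphi(u;\theta_m),\qquad\|\alpha\|_M^2=\frac1M\sum_{m=1}^M\alpha_m^2.$$
The space $\mathcal H$ consists of the maps $\mathcal G_{\mathcal H}=\mathbb E_\theta[\alpha_{\mathcal H}(\theta)\varphi(\cdot\,;\theta)]$ with $\alpha_{\mathcal H}\in L^2_\mu$. We take $\alpha_{\mathcal H}$ of least norm and set $\|\mathcal G_{\mathcal H}\|_{\mathcal H}=\|\alpha_{\mathcal H}\|_{L^2_\mu}$.

**Training rules.** The data $(u_n,y_n)_{n\le N}$ are iid with law $\mathcal P$ and independent of the features. The input law is $\nu$ and the target is $\mathcal G(u)=\mathbb E[y\mid u]$. A *training rule* is a measurable, possibly randomized map from the data and $\theta_1,\dots,\theta_M$ to coefficients $\hat\alpha\in\mathbb R^M$. It may depend on $(\varphi,\mu)$ but not on $\mathcal P$. Its squared error is
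$$\mathscr R(\hat\alpha;\mathcal G)=\mathbb E_{u\sim\nu}\|\mathcal G(u)-\Phi(u;\hat\alpha)\|^2.$$

## 3 Main results

### 3.1 Assumptions

**Assumption 3.1 (Features).** The map $\varphi$ is measurable and $\|\varphi(u;\theta)\|\le1$ for all $u$ and $\theta$.

**Assumption 3.2 (Data).** Almost surely, $\mathbb E[\|y\|^4\mid u]\le1$.

The unit bounds are normalizations. The noise need not be symmetric, and its law may depend on $u$ in any way.

### 3.2 General error bound

Define
$$r_p(N)=\begin{cases}N^{-1/2},&4/3<p\le2,\\ N^{-1/2}\log^2N,&p=4/3,\\ N^{-2/q},&1<p<4/3.\end{cases}$$

**Theorem 3.3 (Outputs of type $p$).** *Let $\mathcal Y$ have type $p>1$, let Assumption 3.1 hold, and let $N\ge3$ and $M\ge1$. There is a training rule such that, for every $\mathcal P$ satisfying Assumption 3.2 and every decomposition $\mathcal G=\mathcal G_{\mathcal H}+\rho$ with $\mathcal G_{\mathcal H}\in\mathcal H$,*
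$$\mathbb E\,\mathscr R(\hat\alpha;\mathcal G)\lesssim\big(1+\|\mathcal G_{\mathcal H}\|_{\mathcal H}^2\big)\big(r_p(N)+M^{-2/q}\big)+\|\rho\|_{L^2_\nu}^2\log^2N.$$
*The rule accesses $(\varphi,\mu)$ only through the values of $M'=\lceil M\log^qN\rceil$ iid features at the training inputs. The trained model retains the first $M$ of them.*

This rule comes from a minimax theorem. In Lebesgue spaces there is an explicit rule, which also removes the logarithm at the critical exponent.

**Theorem 3.4 (Outputs in $L^p$).** *Let $\mathcal Y=L^p$ with $1<p<2$, let Assumptions 3.1 and 3.2 hold, and suppose $\mathcal G\in\mathcal H$. The rule given by the recursions (4.2) and (4.3), run with $M'=\max(M,\lceil N^{q/2}\rceil)$ features in the first recursion, satisfies*
$$\mathbb E\,\mathscr R(\hat\alpha;\mathcal G)\lesssim\big(1+\|\mathcal G\|_{\mathcal H}^2\big)\big(N^{-1/2}+N^{-2/q}+M^{-2/q}\big).$$

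### 3.3 Minimax rates

Let
$$\mathfrak R_{\mathcal Y}(N,M)=\sup_{\mathcal X,\varphi,\mu}\ \inf_{\hat\alpha}\ \sup_{\mathcal P:\ \|\mathcal G\|_{\mathcal H}\le1}\mathbb E\,\mathscr R(\hat\alpha;\mathcal G),$$
where the suprema are subject to Assumptions 3.1 and 3.2.

**Theorem 3.5 (Lower bound).** *For every infinite-dimensional $\mathcal Y$,*
$$\mathfrak R_{\mathcal Y}(N,M)\ge\frac1{48}\max\big\{N^{-1/2},\,(N\wedge M)^{-(2-2/p_{\mathcal Y})}\big\}.$$
*With $N$ in place of $N\wedge M$, the bound also holds for estimators that are not RFMs.*

**Corollary 3.6 (The threshold).** *For every infinite-dimensional $\mathcal Y$ and every sequence $M_N\ge N$,*
$$\lim_{N\to\infty}\frac{-\log\mathfrak R_{\mathcal Y}(N,M_N)}{\log N}=\min\Big\{\frac12,\,2-\frac2{p_{\mathcal Y}}\Big\}.$$
*For $1\le p<\infty$, $N\ge3$ and $M\ge1$,*
$$\mathfrak R_{L^p}(N,M)\simeq N^{-1/2}+(N\wedge M)^{-(2-2/(p\wedge2))}.$$

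Sample complexity and parameter complexity thus respond differently to the output geometry. In $L^{3/2}$, the optimal error is still $N^{-1/2}$, but order $N^{3/4}$ features are necessary and sufficient to reach it. In $L^{4/3}$, the optimal error is again $N^{-1/2}$, whereas the entropy balance suggests $N^{-1/3}$.

**Remark 3.7 (Why ridge regression is replaced).** Outside Hilbert space, the mean need not minimize the expected squared distance. Let $y$ be uniform on $\{e_1,e_2,-e_1-e_2\}\subset\ell^p_2$ with $1<p<\infty$. Then $\mathbb Ey=0$, but $t\mapsto\mathbb E\|y-t(e_1+e_2)\|^2$ has derivative $\frac23(2^{2/p}-2)$ at zero. For $p\ne2$, minimizing the squared $\mathcal Y$-norm of the residuals therefore aims at the wrong operator.

## 4 Proof outline for the main theorems

Both rules have two stages. The first forecasts $\mathcal G(u_n)$ from $u_n$ and the earlier data. The second fits an RFM to these forecasts.

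### 4.1 Forecasting in a space of type $p$

Let $H=(\mathbb R^{M'},\|\cdot\|_{M'})$. A *feature operator* is a map $A\colon H\to\mathcal Y$ of the form
$$A\alpha=\frac1{M'}\sum_{m=1}^{M'}\alpha_m\varphi_m,\qquad\|\varphi_m\|\le1.$$
In particular, $\|A\|\le1$.

We first reduce to countably many possible observations. Fix a countable dense set $\mathcal Y_0\subset\mathcal Y$ containing $0$. When $\mathcal Y=L^p$, let it consist of simple functions. Let $[x]$ be the first element in an enumeration of $\mathcal Y_0$ with $\|[x]\|\le\|x\|$ and $\|[x]-x\|\le1/N$. The first stage receives $[y_n]$ and the feature operator $A_n$ with vectors $[\varphi(u_n;\theta_m)]$.

This leads to the following abstract problem. An *instance* is a pair $(P,\alpha)$. Here $\alpha\in H$, and $P$ is a law of pairs $(A,y)$, where $A$ is a feature operator with vectors in $\mathcal Y_0$, $y\in\mathcal Y_0$, and $\mathbb E_P[\|y\|^4\mid A]\le1$. The *bias* of the instance is
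$$b=\big\|\mathbb E_P[y\mid A]-A\alpha\big\|_2.$$
A *forecaster* is a sequence of functions $\hat x_n=\hat x_n(A_1,y_1,\dots,A_{n-1},y_{n-1},A_n)\in\mathcal Y$. On iid observations from $P$, its loss is
$$\mathcal L=\frac1N\sum_{n=1}^N\mathbb E\|\hat x_n-A_n\alpha\|^2.$$

**Proposition 4.1 (Forecasting).** *If $\mathcal Y$ has type $p>1$ and $N\ge3$, there is a forecaster that satisfies, on every instance,*
$$\mathcal L\le C\big[(1+\|\alpha\|^2)\,r_p(N)+b^2\log^2N\big].\tag{4.1}$$

The proof rests on two lemmas about spaces of type $p>1$.

**Lemma 4.2 (Feature operators).** *Let $A$ be a feature operator and $k\ge1$.*

*(a) There is $F\subset B_{\mathcal Y^*}$ with $\log\#F\le Ck$ such that $\|A\beta\|\le|A\beta|_F+2k^{-1/q}\|\beta\|$ for all $\beta\in H$.*

*(b) Let $g$ be standard Gaussian in $H$. Every $F\subset B_{\mathcal Y^*}$ with $\log\#F\le k$ satisfies $\big\||Ag|_F\big\|_2\lesssim k^{1/2-1/q}$.*

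Let $\mathcal M$ be the set of laws on $\mathcal Y_0$ with $\mathbb E\|y\|^4\le1$, and let $x_P$ be the mean of $P\in\mathcal M$.

**Lemma 4.3 (Means of nearby laws).** *Fix $Q\in\mathcal M$ and put $\kappa_P=\mathrm{KL}(P\|Q)^{1/2}$. Then $\|x_P-x_Q\|\le2\kappa_P$ for all $P\in\mathcal M$. Moreover, for each $k\ge1$ there is $F\subset B_{\mathcal Y^*}$, depending only on $Q$ and $k$, with $\log\#F\le Ck$ and*
$$\|x_P-x_{P'}\|\le|x_P-x_{P'}|_F+12k^{-1/q}\max(\kappa_P,\kappa_{P'})\qquad\text{for all }P,P'\in\mathcal M.$$

These lemmas explain the exponent $4/3$. Place a prior on the instance, and imagine revealing $Z_t=\alpha+t^{-1/2}g$ to the forecaster. This variable carries $O(t)$ nats about the whole sample. It therefore changes the predictive law of a typical observation by only $O(t/N)$ in relative entropy.

Now double $t$. By Lemma 4.3, the resulting change in the forecast is detected by $e^{Ck}$ functionals, up to an error $k^{-1/q}\sqrt{t/N}$. By Lemma 4.2(b), $Z_t$ already determines these functionals of $A\alpha$ to accuracy $t^{-1/2}k^{1/2-1/q}$. The two errors agree at $t=\sqrt{kN}$, where they equal
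$$N^{-1/4}k^{1/4-1/q}.$$
Their sum over all dyadic $k$ converges exactly when $q<4$, that is, when $p>4/3$.

### 4.2 Forecasting in $L^p$

For Hilbert outputs, gradient descent maps residuals back to coefficients through $A^*$. The next lemma supplies a substitute in $L^p$. Write $(A\alpha)(z)=\langle a(z),\alpha\rangle_H$, where $a(z)=(\varphi_m(z))_m$.

**Lemma 4.4 (Change of density).** *Let $1<p<2$, and let $A\ne0$ be a feature operator into $L^p$ whose vectors are simple functions. Consider the positive probability densities $\omega$ on $\{a\ne0\}$ that are constant on the level sets of $a$. Define*
$$B^\circ y=\int_{\{a\ne0\}}\omega^{1-2/p}\,a\,y\,dz,\qquad S=B^\circ A.$$
*Some $\omega$ minimizes $\operatorname{tr}S^{q/2}$, and for this density*
$$\|A\alpha\|^2\le\langle\alpha,S\alpha\rangle,\qquad0\preceq S\preceq\mathrm{Id},\qquad\|S^{q/4-1}B^\circ\|_{L^p\to H}\le1.$$
*Powers of $S$ are taken on its range.*

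If $q\le4$, set $B=B^\circ$, $\lambda=0$ and $K=1$. If $q>4$, set $\lambda=N^{-2/q}$, $B=\mathbf 1_{[\lambda,1]}(S)B^\circ$ and $K=\lambda^{1-q/4}$. For $A=0$, take $B=0$. With $B_n$ constructed from $A_n$, the forecaster is
$$\beta_1=0,\qquad\hat x_n=A_n\beta_n,\qquad\beta_{n+1}=\beta_n-\frac{B_n(A_n\beta_n-y_n)}{2K\sqrt N}.\tag{4.2}$$
For $p\ge4/3$, this is the stochastic gradient recursion for weighted least squares, with a spatial weight that depends on the input.

**Proposition 4.5 (Explicit forecasting).** *For $\mathcal Y=L^p$ with $1<p<2$, the forecaster (4.2) satisfies, on every instance,*
$$\mathcal L\lesssim\big(N^{-1/2}+N^{-2/q}\big)\big(1+\|\alpha\|^2+Nb^2\big).$$

### 4.3 Fitting the forecasts

Let $\Phi_n=\Phi(u_n;\cdot)\colon(\mathbb R^M,\|\cdot\|_M)\to\mathcal Y$, and fix a countable norming subset of $B_{\mathcal Y^*}$. Start from $w_1=0$. At step $n$, let $f_n$ be the first functional in this subset with
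$$s_n:=f_n(\Phi_nw_n-\hat x_n)\ge\tfrac12\|\Phi_nw_n-\hat x_n\|.$$
Then set
$$w_{n+1}=w_n-s_n\Phi_n^*f_n,\qquad\hat\alpha=\frac1N\sum_{n=1}^Nw_n.\tag{4.3}$$
The standard analysis of online gradient descent [18] adapts to this recursion.

**Lemma 4.6 (Fitting).** *Let $\mathcal Y$ have type $p>1$ and let Assumption 3.1 hold. Suppose that $\hat x_n$ is a measurable function of the features and the first $n$ data pairs. For every $\mathcal G_{\mathcal H}\in\mathcal H$,*
$$\mathbb E\,\mathscr R(\hat\alpha;\mathcal G_{\mathcal H})\lesssim\|\mathcal G_{\mathcal H}\|_{\mathcal H}^2\big(N^{-1}+M^{-2/q}\big)+\frac1N\sum_{n=1}^N\mathbb E\|\hat x_n-\mathcal G_{\mathcal H}(u_n)\|^2.$$

Theorems 3.3 and 3.4 follow by combining this lemma with Propositions 4.1 and 4.5, respectively (**SM** B).

## 5 Conclusion

The minimax exponent for learning with bounded vector-valued random features depends on the output space only through its supremal type. The number of features required starts to grow below type $2$, while the number of samples required starts to grow only below type $4/3$.

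Some questions remain. Our bounds are in expectation, and we do not know whether a logarithm is necessary for some space of type exactly $4/3$. The general forecaster is not constructive. Finally, both rules evaluate more features during training than the final model retains, and it would be useful to remove this overhead.

---

# Supplementary Material

## A An entropy estimate

Let $\mathcal Y$ have type $p>1$. Let $Q$ be a probability measure on a countable set $\Omega$, and let $y\colon\Omega\to\mathcal Y$. For $\ell\ge1$, define
$$D_\ell=\Big\{\mathbb E_Q[hy]:\ \mathbb E_Q|h|\le1,\ \ \mathbb E_Q\big[|h|\|y\|^2\big]\le1,\ \ \mathbb E_Q\big[|h|\log(1+|h|)\big]\le\ell\Big\}.$$
By the Cauchy–Schwarz inequality, $D_\ell\subset B_{\mathcal Y}$.

**Lemma A.1.** *For all $\varepsilon>0$, we have $\log\mathcal N(D_\ell,\varepsilon)\lesssim\ell\varepsilon^{-q}$.*

*Proof.* We may assume $\varepsilon\le1$. Let $D^+$ be the part of $D_\ell$ generated by $h\ge0$. Since $D_\ell\subset D^+-D^+$, it suffices to prove the estimate for $D^+$.

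Adjoin a point $*$ to $\Omega$ and set $y(*)=0$. For admissible $h\ge0$, put
$$P_h=hQ+(1-\mathbb E_Qh)\delta_*,\qquad Q'=\tfrac12(Q+\delta_*).$$
Under $P_h$, the vector $y$ has mean $\mathbb E_Q[hy]$ and second moment at most one. Also, $\mathrm{KL}(P_h\|Q')\le\ell+\log2\le2\ell$.

Suppose $x_1,\dots,x_n\in D^+$ are more than $\varepsilon$ apart and are generated by $h_1,\dots,h_n$. Choose $i$ uniformly and draw $m=\lceil(32T^2/\varepsilon^2)^{q/2}\rceil$ samples from $P_{h_i}$. By (2.1) and Chebyshev's inequality, the sample mean of $y$ is within $\varepsilon/2$ of $x_i$ with probability at least $1/2$. In that event it identifies $i$.

The mutual information between $i$ and the samples is at most $m\max_i\mathrm{KL}(P_{h_i}\|Q')\le2m\ell$. Fano's inequality gives $\frac12\log n\le2m\ell+\log2$. A maximal separated set is a cover, which proves the claim. ∎

We use covers through the following observation. If $\mathcal N(D,\varepsilon)\le n$, let $F$ contain one norming functional for each center. Then $\#F\le n$ and
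$$\|x\|\le|x|_F+2\varepsilon\qquad\text{for all }x\in D.\tag{A.1}$$

## B Proofs for Section 3

Given $\mathcal G_{\mathcal H}\in\mathcal H$, let $\alpha^{(M)}=(\alpha_{\mathcal H}(\theta_m))_{m\le M}$. Applying (2.1) for each fixed $u$ gives
$$\mathbb E\|\alpha^{(M)}\|_M^2=\|\mathcal G_{\mathcal H}\|_{\mathcal H}^2,\qquad\mathbb E\,\mathscr R(\alpha^{(M)};\mathcal G_{\mathcal H})\le4T^2M^{-2/q}\|\mathcal G_{\mathcal H}\|_{\mathcal H}^2.\tag{B.1}$$
The same holds with $M'$ in place of $M$.

*Proof of Theorems 3.3 and 3.4.* Put $R^2=1+\|\mathcal G_{\mathcal H}\|_{\mathcal H}^2$. Conditionally on the features, the law of $(A_n,[y_n])$ and the vector $\alpha=\alpha^{(M')}$ form an instance. Rounding changes $y_n$ by at most $1/N$ and $\Phi(u_n;\alpha)$ by at most $\|\alpha\|/N$. Since $A_n$ is a function of $u_n$, conditional Jensen gives
$$b\le\frac{1+\|\alpha\|}N+\|\mathcal G-\Phi(\cdot\,;\alpha)\|_{L^2_\nu}.$$
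Taking expectations over the features and using (B.1), we obtain
$$\mathbb Eb^2\lesssim R^2\big(N^{-2}+M'^{-2/q}\big)+\|\rho\|_{L^2_\nu}^2,$$
$$\frac1N\sum_n\mathbb E\|\hat x_n-\mathcal G_{\mathcal H}(u_n)\|^2\lesssim\mathbb E\mathcal L+R^2\big(N^{-2}+M'^{-2/q}\big).$$

For Theorem 3.3, we have $M'^{-2/q}\log^2N\le M^{-2/q}$. Proposition 4.1 therefore gives
$$\mathbb E\mathcal L\lesssim R^2\big(r_p(N)+M^{-2/q}\big)+\|\rho\|_{L^2_\nu}^2\log^2N.$$
Now apply Lemma 4.6 and the inequality $\mathscr R(\hat\alpha;\mathcal G)\le2\mathscr R(\hat\alpha;\mathcal G_{\mathcal H})+2\|\rho\|_{L^2_\nu}^2$.

For Theorem 3.4, we have $\rho=0$ and $M'^{-2/q}\le1/N$, so $N\,\mathbb Eb^2\lesssim R^2$. Proposition 4.5 and Lemma 4.6 give the result. ∎

*Proof of Theorem 3.5.* We use three examples. In each, $\mu$ is uniform on $\{1,\dots,d\}$, and the target is indexed by a uniformly random $s\in\{\pm1\}^d$.

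*The term $N^{-1/2}$.* This is Assouad's argument. Let $d=\lceil2\sqrt N\rceil$, let $u$ be uniform on $\{\pm1\}^d$, and fix a unit vector $e\in\mathcal Y$. Put
$$\varphi(u;j)=u_je,\qquad\mathcal G_s(u)=\frac1{2d}\sum_js_ju_je,$$
and let $y\in\{\pm e\}$ have conditional mean $\mathcal G_s(u)$.

Two sign variables with means $c,c'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(c-c')^2$. Flipping one $s_j$ thus changes the law of the sample by at most $4N/(3d^2)\le1/3$ in relative entropy. By Pinsker's inequality, every estimate of $s_j$ is wrong with probability at least $1/4$.

Let $f$ be a norming functional for $e$. For any estimator $\hat{\mathcal G}$, Bessel's inequality gives
$$\mathbb E\|\hat{\mathcal G}-\mathcal G_s\|_{L^2_\nu}^2\ge\sum_j\mathbb E\Big(\mathbb E_u\big[u_jf(\hat{\mathcal G}(u))\big]-\frac{s_j}{2d}\Big)^2\ge\frac1{16d}\ge\frac1{48\sqrt N}.$$

*The remaining terms.* Write $p=p_{\mathcal Y}$, allowing $1/q=0$. The Maurey–Pisier theorem [19] states that $\ell^p$ is finitely representable in $\mathcal Y$. In particular, for each $d$ there are $e_1,\dots,e_d\in B_{\mathcal Y}$ with $\|\sum_jc_je_j\|\ge\frac12\|c\|_{\ell^p}$ for all $c$. Let $\mathcal X$ be a single point and $\varphi(u;j)=e_j$. Let $y=s_Je_J$ with $J$ uniform, so that $\mathcal G_s=d^{-1}\sum_js_je_j$.

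Take $d=2N$ and reveal the indices $J_1,\dots,J_N$ to the estimator. At least $N$ signs are unobserved. Flipping all of them preserves the posterior and moves the target by at least $N^{1/p}/d=\frac12N^{-1/q}$. Every estimator therefore has mean squared error at least $N^{-2/q}/16$.

Finally, take $d=2M$. Every RFM omits at least $M$ of the vectors $e_j$. Its distance from $\mathcal G_s$ is then at least $M^{1/p}/(2d)=\frac14M^{-1/q}$. ∎

*Proof of Corollary 3.6.* The lower bounds are Theorem 3.5. If $p_{\mathcal Y}=1$, the rule $\hat\alpha=0$ gives a matching upper bound. Otherwise, apply Theorem 3.3 and let $p\uparrow p_{\mathcal Y}$. For the second assertion, use Theorem 3.4 when $1<p<2$, and Theorem 3.3 with type $2$ when $p\ge2$. ∎

## C Proofs for Section 4

### C.1 Forecasting in a space of type $p$

*Proof of Lemma 4.2.* In **SM** A, take $Q$ uniform on $\{1,\dots,M'\}$ and $y(m)=\varphi_m$. Since $|h|\log(1+|h|)\le h^2$, we have $A(B_H)\subset D_1$. Hence
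$$\log\mathcal N(A(B_H),\varepsilon)\lesssim\varepsilon^{-q}.\tag{C.1}$$
Part (a) follows from (A.1) with $\varepsilon=k^{-1/q}$ and homogeneity.

For (b), note that $Ag=M'^{-1/2}\sum_mg_m\varphi_m$ with iid standard normal $g_m$. If $q=2$, the type inequality and the symmetry of the $g_m$ give $\|Ag\|_2\le T$, which suffices.

Let $q>2$. Following [15], we transfer (C.1) to the symmetric convex set $E=A^*(B_{\mathcal Y^*})\subset B_H$. Let $n(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $E$. A subset of $E$ of diameter at most $2\varepsilon$ lies in a translate of $2\varepsilon B_H$. It therefore splits into at most $\mathcal N(A(B_H),\varepsilon/8)$ parts, on each of which $\|A(z-z')\|\le\varepsilon^2/2$. Since $z-z'\in2E$, on each part we have
$$\|z-z'\|^2\le2\sup_{v\in E}\langle v,z-z'\rangle=2\|A(z-z')\|\le\varepsilon^2.$$
Thus $\log n(\varepsilon)\le\log n(2\varepsilon)+C\varepsilon^{-q}$. As $n(\varepsilon)=1$ for $\varepsilon\ge2$, iteration gives $\log n(\varepsilon)\lesssim\varepsilon^{-q}$.

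Dudley's entropy integral [17], applied to the finite set $\pm A^*F\subset E$, now gives
$$\mathbb E|Ag|_F\lesssim\int_0^2\sqrt{k\wedge\varepsilon^{-q}}\,d\varepsilon\lesssim k^{1/2-1/q}.$$
The map $g\mapsto|Ag|_F$ is $1$-Lipschitz, so its variance is at most one by the Gaussian Poincaré inequality. This proves (b). ∎

*Proof of Lemma 4.3.* We may assume that the divergences are finite. Let $h=dP/dQ-1$, so that $x_P-x_Q=\mathbb E_Q[hy]$. Let $w$ be any of $1$, $\|y\|$ and $\|y\|^2$. Then $\mathbb E_Pw^2\le1$ and $\mathbb E_Qw^2\le1$. Using Cauchy–Schwarz and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$, we find
$$\mathbb E_Q[|h|w]=\sum|\sqrt P-\sqrt Q|\,(\sqrt P+\sqrt Q)\,w\le2\kappa_P.$$
The left side is also at most $\mathbb E_Pw+\mathbb E_Qw\le2$. The case $w=\|y\|$ proves the first assertion.

Next, for $h\ge-1$,
$$|h|\log(1+|h|)\le2\big[(1+h)\log(1+h)-h\big].$$
For $h\ge0$, this is the inequality $\log(1+h)\ge2h/(2+h)$. For $h\le0$, the bracket is at least $h^2/2$. Consequently, $\mathbb E_Q[|h|\log(1+|h|)]\le2\kappa_P^2$.

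Put $\kappa=\max(\kappa_P,\kappa_{P'})$, which we may take to be positive. Let $s=\kappa\wedge1$ and $\ell=\lceil\kappa^2\rceil$. Since $\log(1+|h|/s)\le s^{-1}\log(1+|h|)$ and $\kappa^2/s^2\le\ell$, the estimates above show that $h/(2s)$ is admissible for $D_\ell$. The same is true for $P'$, so
$$\frac{x_P-x_{P'}}{2s}\in D_\ell-D_\ell.$$

For each integer $1\le j\le k$, Lemma A.1 covers $D_j-D_j$ by $e^{Ck}$ balls of radius $2(j/k)^{1/q}$. Let $F$ be the union of the corresponding sets from (A.1). Then $\log\#F\lesssim k$, and
$$\|x\|\le|x|_F+4(j/k)^{1/q}\qquad\text{for }x\in D_j-D_j.$$
This inequality also holds for $j>k$, because $\|x\|\le2$. Take $j=\ell$, multiply by $2s$, and use $s\ell^{1/q}\le s\sqrt\ell\le\sqrt2\,\kappa$. ∎

*Proof of Proposition 4.1.* We first prove (4.1) on average over a finitely supported prior on instances, and then remove the prior.

*Step 1: Setup.* Draw $(P,\alpha)$ from the prior, and then draw the sample. Independently, draw $n$ uniformly from $\{1,\dots,N\}$ and a standard Gaussian $g\in H$. Write
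$$W=(n,A_1,y_1,\dots,A_{n-1},y_{n-1},A_n),\qquad A=A_n,\qquad y=y_n.$$
The variable $W$ takes countably many values. Put $R^2=1+\mathbb E\|\alpha\|^2$ and $\bar b^2=\mathbb Eb^2$. Let $x_\infty=\mathbb E_P[y\mid A]$ and $\xi=x_\infty-A\alpha$, so that $\|\xi\|_2=\bar b$.

For $t>0$, let $Z_t=\alpha+t^{-1/2}g$. Let $Q$ be the conditional law of $y$ given $W$, with mean $x_0$. Let $Q_t$ be its conditional law given $(W,Z_t)$, with mean $x_t$. Both laws are mixtures of the laws $P(\cdot\mid A)$ and so belong to $\mathcal M$. Moreover, $x_t=\mathbb E[x_\infty\mid W,Z_t]$.

*Step 2: Information.* Let $\kappa_t^2=\mathrm{KL}(Q_t\|Q)$. The chain rule and data processing give
$$\mathbb E\kappa_t^2=I(Z_t;y\mid W)\le\frac{I\big(Z_t;(A_i,y_i)_{i\le N}\big)}N\le\frac{I(Z_t;\alpha)}N\le\frac{tR^2}{2N}.\tag{C.2}$$
The last inequality holds because, given $\alpha$, the law of $Z_t$ has relative entropy $t\|\alpha\|^2/2$ with respect to the law of $t^{-1/2}g$.

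*Step 3: Residual uncertainty.* Define
$$\beta_t=\alpha-\mathbb E[\alpha\mid W,Z_t]=-t^{-1/2}\big(g-\mathbb E[g\mid W,Z_t]\big).$$
Since $A$ is a function of $W$, we have $x_\infty-x_t=A\beta_t+\xi-\mathbb E[\xi\mid W,Z_t]$. Therefore
$$\|x_\infty-x_t-A\beta_t\|_2\le2\bar b,\qquad\|\beta_t\|_2\le R.\tag{C.3}$$
Suppose that $F\subset B_{\mathcal Y^*}$ depends only on $W$ and satisfies $\log\#F\le Ck$. Because $g$ is independent of $W$, conditional Jensen and Lemma 4.2(b) give
$$\big\||A\beta_t|_F\big\|_2\le2t^{-1/2}\big\||Ag|_F\big\|_2\lesssim t^{-1/2}k^{1/2-1/q}.\tag{C.4}$$

*Step 4: Summation over scales.* Let $J=\lceil\log_4N\rceil$. For $0\le j\le J$, put $k_j=4^j$, $t_j=2^j\sqrt N$ and
$$\delta_j=N^{-1/4}k_j^{1/4-1/q}=t_j^{-1/2}k_j^{1/2-1/q}=k_j^{-1/q}\sqrt{t_j/N}.$$
At the first scale, Lemma 4.3 and (C.2) give
$$\|x_{t_0}-x_0\|_2\le2R\delta_0.$$

For $j<J$, take $F$ from Lemma 4.3 for $Q$ and $k_j$. This set depends only on $W$. By (C.2)–(C.4),
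$$\begin{aligned}\|x_{t_{j+1}}-x_{t_j}\|_2&\le\sum_{t\in\{t_j,t_{j+1}\}}\Big(\big\||x_\infty-x_t|_F\big\|_2+12k_j^{-1/q}\|\kappa_t\|_2\Big)\\&\lesssim\bar b+R\delta_j.\end{aligned}$$

At the last scale, take $F$ from Lemma 4.2(a) for $A$ and $k_J$. This set also depends only on $W$. Since $k_J\ge N$, we have $k_J^{-1/q}\le\delta_J$. Thus (C.3) and (C.4) give
$$\|x_\infty-x_{t_J}\|_2\le2\bar b+\big\||A\beta_{t_J}|_F\big\|_2+2Rk_J^{-1/q}\lesssim\bar b+R\delta_J.$$

The sum $\sum_{j\le J}\delta_j$ is $O(N^{-1/4})$ if $q<4$, $O(N^{-1/4}\log N)$ if $q=4$, and $O(N^{-1/q})$ if $q>4$. Adding the increments yields
$$\|x_0-A\alpha\|_2^2\lesssim R^2r_p(N)+\bar b^2\log^2N.$$

Let $\hat x$ be a point nearest to $x_0$ in the finite-dimensional range of $A$, and set $\hat x=0$ on histories of probability zero. Then $\|\hat x\|\le2\|x_0\|\le2$ and $\|\hat x-A\alpha\|\le2\|x_0-A\alpha\|$ almost surely. As a function of $W$, this defines a forecaster that satisfies (4.1) on average over the prior. The constant does not depend on the prior.

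*Step 5: Removing the prior.* Let $\mathcal D$ be the set of forecasters with $\hat x_n\in\operatorname{ran}(A_n)\cap2B_{\mathcal Y}$ for every history. It is a countable product of compact convex sets, so it is compact, convex and metrizable. For each instance, $\mathcal L$ is convex on $\mathcal D$, and it is continuous by dominated convergence.

Let $\Pi$ be the convex set of finitely supported priors. Let $\Gamma(\hat x,\pi)$ be the $\pi$-average of the left side of (4.1) minus its right side. Fan's theorem [20] states that
$$\min_{\mathcal D}\sup_\Pi\Gamma=\sup_\Pi\min_{\mathcal D}\Gamma$$
whenever $\mathcal D$ is compact Hausdorff and convex, $\Pi$ is convex, and $\Gamma$ is convex and lower semicontinuous in its first argument and concave in its second. These conditions hold here, and Step 4 shows that the right side is at most zero. A minimizer on the left therefore satisfies (4.1) for every point mass $\pi$. ∎

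### C.2 Forecasting in $L^p$

*Proof of Lemma 4.4.* Discard null level sets of $a$. The operator $S=\int\omega^{1-2/p}a\otimes a\,dz$ is positive semidefinite. Its range $H_0$ is the span of the values of $a$. In particular, $H_0$ does not depend on $\omega$ and contains the range of $B^\circ$.

The admissible densities form the relative interior of a finite-dimensional simplex. Since $1-2/p<0$, the quantity $\tau=\operatorname{tr}S^{q/2}$ tends to infinity at its boundary. A minimizer therefore exists.

Fix it and put $\tilde a=\omega^{-1/p}a$, so that $S=\int\tilde a\otimes\tilde a\,\omega\,dz$. The Lagrange condition says that $\langle\tilde a,S^{q/2-1}\tilde a\rangle$ is constant on $\{a\ne0\}$. Integration against $\omega$ identifies the constant:
$$\langle\tilde a,S^{q/2-1}\tilde a\rangle=\tau.\tag{C.5}$$
Let $V\alpha=\langle\tilde a,\alpha\rangle$. The first claim follows from
$$\|A\alpha\|_{L^p}=\|V\alpha\|_{L^p(\omega)}\le\|V\alpha\|_{L^2(\omega)}=\langle\alpha,S\alpha\rangle^{1/2}.$$

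For $\alpha\in H_0$, complexify and consider the bounded analytic function
$$\zeta\mapsto VS^{-1/2+\zeta q/4}\alpha,\qquad0\le\operatorname{Re}\zeta\le1.$$
On $\operatorname{Re}\zeta=0$, its $L^2(\omega)$ norm is $\|\alpha\|$. On $\operatorname{Re}\zeta=1$, its $L^\infty(\omega)$ norm is at most $\sqrt\tau\,\|\alpha\|$ by (C.5). Complex interpolation at $\zeta=1-2/q$ gives
$$\|VS^{q/4-1}\alpha\|_{L^q(\omega)}\le\tau^{1/2-1/q}\|\alpha\|.$$

We have $\langle\alpha,B^\circ y\rangle=\int(V\alpha)(\omega^{-1/p}y)\,\omega\,dz$. By Hölder's inequality, the operator $U=S^{q/4-1}B^\circ$ thus has norm at most $\tau^{1/2-1/q}$. Since $UA=S^{q/4}$,
$$\tau=\|UA\|_{\mathrm{HS}}^2=\frac1{M'}\sum_m\|U\varphi_m\|^2\le\tau^{1-2/q}.$$
Hence $\tau\le1$, which gives both $S\preceq\mathrm{Id}$ and $\|U\|\le1$. ∎

*Proof of Proposition 4.5.* In both cases of the definition of $B$, Lemma 4.4 and the identity $B^\circ=S^{1-q/4}U$ give
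$$\|B\|\le K,\qquad0\preceq BA\preceq\mathrm{Id},\qquad\|Av\|^2\le\langle v,BAv\rangle+\lambda\|v\|^2.\tag{C.6}$$
Put $\gamma=1/(2K\sqrt N)\le1/2$, $v_n=\beta_n-\alpha$ and $\eta_n=y_n-A_n\alpha$. Expanding (4.2) and using $\|B_nA_nv_n\|^2\le\langle v_n,B_nA_nv_n\rangle$, we obtain
$$\|v_{n+1}\|^2\le\|v_n\|^2-\gamma\langle v_n,B_nA_nv_n\rangle+2\gamma\langle v_n,B_n\eta_n\rangle+2\gamma^2K^2\|\eta_n\|^2.$$

The vector $v_n$ is independent of $(A_n,y_n)$. Since $B_n$ is a function of $A_n$, we have $\|\mathbb E[B_n\eta_n]\|\le Kb$. Also, $\mathbb E\|\eta_n\|^2\le2(1+\|\alpha\|^2)$. Young's inequality then gives
$$\mathbb E\|v_{n+1}\|^2+\gamma\,\mathbb E\langle v_n,B_nA_nv_n\rangle\le\Big(1+\frac1N\Big)\mathbb E\|v_n\|^2+b^2+\frac{1+\|\alpha\|^2}N.$$
By iteration, both $\max_{n\le N}\mathbb E\|v_n\|^2$ and $\gamma\sum_{n\le N}\mathbb E\langle v_n,B_nA_nv_n\rangle$ are at most $e(1+2\|\alpha\|^2+Nb^2)$. The last inequality in (C.6) yields
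$$\mathcal L\le e\Big(\frac{2K}{\sqrt N}+\lambda\Big)\big(1+2\|\alpha\|^2+Nb^2\big).$$
The first parenthesis equals $2N^{-1/2}$ if $q\le4$ and $3N^{-2/q}$ if $q>4$. ∎

### C.3 Fitting the forecasts

*Proof of Lemma 4.6.* With $\alpha^{(M)}$ as in (B.1), put $v_n=w_n-\alpha^{(M)}$ and $d_n=\Phi_n\alpha^{(M)}-\hat x_n$. Then $f_n(\Phi_nv_n)=s_n-f_n(d_n)$ and $\|\Phi_n^*f_n\|_M\le1$. Therefore
$$\|v_{n+1}\|_M^2\le\|v_n\|_M^2-s_n^2+2s_n\|d_n\|\le\|v_n\|_M^2-\tfrac12s_n^2+2\|d_n\|^2.$$
Summing over $n$ and using $\|\Phi_nv_n\|\le2s_n+\|d_n\|$ gives
$$\sum_{n=1}^N\|\Phi_nv_n\|^2\le16\|\alpha^{(M)}\|_M^2+34\sum_{n=1}^N\|d_n\|^2.$$
Given the features, $v_n$ is independent of $u_n$. Convexity thus implies
$$\mathbb E\|\Phi(\cdot\,;\hat\alpha)-\Phi(\cdot\,;\alpha^{(M)})\|_{L^2_\nu}^2\le\frac1N\sum_{n=1}^N\mathbb E\|\Phi_nv_n\|^2.$$
Finally, $\|d_n\|\le\|\Phi_n\alpha^{(M)}-\mathcal G_{\mathcal H}(u_n)\|+\|\hat x_n-\mathcal G_{\mathcal H}(u_n)\|$. The claim follows from (B.1) and the triangle inequality. ∎
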